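\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1M\sum_{j}}

\title{Task Diversity Thresholds for In-context Linear Estimation:\\Depth, Architecture, and Training Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence model pretrained on a finite pool of regression tasks can either memorize the pool or learn an estimator that works on new tasks. For one layer of linear attention, the transition is known to occur when the number of tasks $M$ is proportional to the dimension $d$. We determine it at every fixed depth, for isotropic data. (1) Wide $L$-layer linear attention and wide $L$-layer H3 have the same global minimizer. It learns in context when $M\gg d^k$ and memorizes when $M\ll d^k$, where $k=(3^L-1)/2$. The threshold is therefore $d$, $d^4$ and $d^{13}$ for one, two and three layers. (2) For $L\ge2$ and $M$ proportional to $d^k$, we give the limiting losses on pretraining tasks and on new tasks in closed form. (3) In a lazy regime with small inputs, gradient flow visits these minimizers in order of $k$, also for softmax Transformers. With $M=d^a$ tasks and non-integer $a>1$, the model improves until it matches $\lfloor a\rfloor$ steps of an optimal gradient method. At the next stage it does no better on new tasks than predicting zero.
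\end{abstract}

\section{Introduction}

Large language models can solve a new task from a few examples placed in the prompt \cite{brown}. Whether this \emph{in-context learning} (ICL) appears depends on the pretraining data. Ravent\'os et al.\ \cite{raventos} pretrained Transformers on a fixed pool of $M$ linear regression tasks and found a \emph{task diversity threshold}. Below it, the model looks the task up in the pool. Above it, the model behaves like ridge regression and solves new tasks. For intermediate $M$, ICL appears and then fades as training continues \cite{panwar,carroll}.

The corresponding theory is best developed for one layer. Li, Rawat and Oymak \cite{li} showed that, with unlimited tasks, one layer of linear attention and one layer of the state-space model H3 \cite{fu} both implement a step of preconditioned gradient descent. They left open both multilayer models and the sample complexity of pretraining. Lu et al.\ \cite{lu} located the threshold of one linear attention layer at $M\asymp d$. However, the loss of such a layer sees the pool only through its low-order moments. A deeper model can run a better algorithm, but it can also store individual tasks, and pretraining decides between the two.

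We study this competition on prompts with $n$ examples of a $d$-dimensional linear task, and ask:
\begin{enumerate}[label=(Q\arabic*),leftmargin=30pt]
\item How many tasks does a deep model need before it learns in context? Is the answer different for attention and for state-space models?
\item What does the pretrained model compute at the threshold, and what is its risk?
\item When ICL is transient, how good does it become before it disappears?
\end{enumerate}
Our answers hold for $n$ proportional to $d$:
\begin{enumerate}[label=(A\arabic*),leftmargin=30pt]
\item At every depth $L$, wide linear attention and wide H3 have the same optimal predictor (Proposition~\ref{prop:eqv}). Their threshold is $M\asymp d^{(3^L-1)/2}$ (Theorem~\ref{thm:threshold}). Hence a second layer can destroy ICL on a pool that is ample for one layer.
\item For $L\ge2$, the predictor at the threshold is a shrunken copy of the infinite-task solution, plus a term that acts as noise on new tasks. Theorem~\ref{thm:curve} gives the shrinkage and both losses exactly.
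\item In a lazy training regime, softmax Transformers, linear attention and H3 pass through the same sequence of predictors (Theorem~\ref{thm:flow}). A pool of $M$ tasks supports about $\log_d M$ in-context gradient steps, after which the model memorizes (Corollary~\ref{cor:transient}).
\end{enumerate}

\section{Problem Setup and Preliminaries}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the operator norm. The symbols $\odot$ and $*$ denote the entrywise product and causal convolution along the tokens. We write $a\ll b$ if $a/b\to0$. Limits of random quantities are in probability, and $O_P,o_P$ have their usual meanings.

\medskip\noindent\textbf{Linear data distribution.}
Let $\pi$ be the uniform distribution on the unit sphere of $\R^d$. Given a task $\beta$, draw independent $x_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$, with $\sigma\ge0$, and set $y_i=x_i^\top\beta+\xi_i$ for $i\le n+1$. The prompt $Z\in\R^{(n+1)\times(d+1)}$ has rows $z_i=(x_i,y_i)$ for $i\le n$ and last row $(x,0)$, where $x=x_{n+1}$ is the query. Let $Z_0=[X~~y]$ be its first $n$ rows, and define
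\[
G=\frac1nZ_0^\top Z_0,\qquad S=\frac1nX^\top X,\qquad u=\frac1nX^\top y .
\]
We use $\E_\beta$ and $\Var_\beta$ when the task is fixed.

\medskip\noindent\textbf{Pretraining.}
The pool $\beta_1,\dots,\beta_M$ is drawn once, i.i.d.\ from $\pi$. As in \cite{raventos}, each task supplies unlimited prompts. The \emph{pretraining loss} and the \emph{new-task loss} of a predictor $g$ are
\[
\Lc_M(g)=\avg\E_{\beta_j}(g(Z)-x^\top\beta_j)^2,\qquad
\Lc(g)=\E_{\beta\sim\pi}\E_\beta(g(Z)-x^\top\beta)^2 .
\]
These are the squared errors in predicting $y_{n+1}$, minus $\sigma^2$. Both equal $1$ for $g=0$.

\medskip\noindent\textbf{Model architectures.}
We stack the two layers of \cite{li},
\[
\mathtt{ATT}(Z)=(ZW_qW_k^\top Z_0^\top)Z_0W_v,\qquad
\mathtt{SSM}(Z)=(ZW_q)\odot\big((ZW_k\odot ZW_v)*f\big),
\]
where $f\in\R^{n+1}$ is a trainable filter and $Z_0$ denotes the first $n$ rows of the layer's input. An $L$-layer model first embeds the tokens linearly into $\R^p$. Each layer then adds the outputs of $H$ heads, each with its own weights, to the residual stream. The prediction is a linear readout of the last token. We speak of \emph{linear attention} or \emph{H3} according to the type of head. All weights are unrestricted. A model is \emph{wide} if $p$ and $H$ exceed a bound that depends only on $(n,d,L)$.

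\subsection{In-context Polynomial Estimation}

Define
\[
\Pc_k=\big\{x^\top F(G):\ F\text{ is an $\R^d$-valued polynomial of degree at most }k\big\},\qquad k_L=\frac{3^L-1}2 .
\]
The class $\Pc_k$ contains the output of $k$ gradient steps on the in-context least-squares loss, with any fixed step sizes, momenta and preconditioners. It also contains predictors that compare the prompt with stored tasks.

\begin{proposition}\label{prop:eqv}
Let $k\ge1$ and $\min(M,d)>2k+2$. The following hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item Among polynomials in $(Z_0,x)$ of degree at most $2k+2$, the loss $\Lc_M$ has a unique minimizer $\hat g_k$. It belongs to $\Pc_k$.
\item Let $k=k_L$. Every $L$-layer linear attention predictor lies in $\Pc_k$, and every $L$-layer H3 predictor has degree at most $2k+1$. Wide models of either type realize all of $\Pc_k$. Hence all their global minimizers compute $\hat g_k$.
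\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:eqv}. For Gaussian features and wide models, this extends the one-layer equivalence of \cite{li} to all depths. It lets us study both architectures through $\hat g_k=x^\top\hat F(G)$.

\section{Main Results}\label{sec:main}

We state the results for every $k$. Depth $L$ corresponds to $k=k_L$, and the other values of $k$ arise during training.

\begin{assumption}\label{as}
The degree $k$ and the noise level $\sigma$ are fixed, while $d\to\infty$, $d/n\to\gamma\in(0,\infty)$ and $M\gg\log d$.
\end{assumption}

Let $g_k^\infty$ minimize $\Lc$ over $\Pc_k$. This is the result of pretraining with unlimited tasks. Its loss tends to $e_k$ (Lemma~\ref{lem:spec}), where
\begin{equation}\label{eq:e}
e_0=1,\qquad e_{j+1}=\frac{\gamma(\sigma^2+e_j)}{1+\gamma(\sigma^2+e_j)},\qquad q_j=1-e_j .
\end{equation}
This is the risk of $k$ optimally tuned gradient steps with momentum, and it decreases strictly in $k$. For $\sigma=0$, the value $e_1=\gamma/(1+\gamma)$ is the normalized limit of \cite[Corollary 1]{li}.

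\subsection{The Task Diversity Threshold}

\begin{theorem}\label{thm:threshold}
Let $k\ge1$ and suppose Assumption~\ref{as} holds.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Generalization.)} If $M\gg d^k$, then
\[
\Lc_M(\hat g_k)\to e_k,\qquad \Lc(\hat g_k)\to e_k,\qquad \Lc(\hat g_k)-\Lc(g_k^\infty)=O_P(d^k/M).
\]
If $M\gg d^k\log d$, then also $\sup_{g\in\Pc_k}|\Lc_M(g)/\Lc(g)-1|\to0$.
\item \textup{(Memorization.)} If $M\ll d^k$, then $\Lc_M(\hat g_k)\to0$. If in addition $\sigma=0$ or $M\gg d^{k-2}\log d$, then the total variance of $\hat F(G)$ over new tasks and prompts tends to zero, and
\[
\Lc(\hat g_k)\ge1-o_P(1).
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:threshold} for the proof. In part (b), the model solves the pretraining tasks almost exactly and ignores the demonstrations of a new task. For example, take noiseless data and $d\ll M\ll d^4$. The optimal one-layer model has new-task loss $e_1<1$, while the optimal two-layer model is no better than predicting zero. The uniform statement in part (a) covers linear attention of any width, trained by any algorithm.

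The exponent has the following origin. The pretraining loss of $F$ is the error of $\beta\mapsto\E_\beta F$ on the pool, plus the variance of $F$ within tasks. The map $\beta\mapsto\E_\beta F$ is a polynomial of degree $k$ on the sphere, so it has about $d^k/k!$ coefficients per coordinate. We show that the variance term concentrates earlier, once $M\gg d^{k-1}\log d$. Near the threshold it is therefore a deterministic penalty, and pretraining becomes ridge regression with one data point per task.

\subsection{Exact Risk at the Threshold}

\begin{theorem}\label{thm:curve}
Let $k\ge2$, suppose Assumption~\ref{as} holds, and let $k!\,M/d^k\to\kappa\in(0,\infty)$. Write $e=e_k$ and $q=q_k$. Define $\lambda$, $m\in(0,1)$ and $\theta\in(0,1)$ by
\begin{equation}\label{eq:m}
\lambda=\big(1+\gamma(1+\sigma^2)\big)^k-1,\qquad m^2+(\lambda+\kappa^{-1}-1)m=\lambda,\qquad \theta=\frac m{e+qm}.
\end{equation}
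Then
\begin{equation}\label{eq:curve}
\Lc_M(\hat g_k)\to\theta e,\qquad
\Lc(\hat g_k)\to e+q(1-\theta)^2+(1-q\theta)^2\,\frac{(1+\lambda)\,m(1-m)}{\lambda+m^2}.
\end{equation}
Moreover, on new tasks $\hat g_k=\theta g_k^\infty+h+o_P(1)$ in mean square, where $h$ is uncorrelated with the label and with $g_k^\infty$.
\end{theorem}

See Appendix~\ref{app:curve} for the proof. The number $\theta$ is the weight that the model gives to the in-context algorithm. It rises from $0$ to $1$ as $\kappa$ goes from $0$ to $\infty$. The three terms of the new-task loss are the error of that algorithm, the cost of shrinking it, and the noise $h$ produced by the stored tasks. For long prompts, the curve develops a sharp transition at $M=d^k/k!$.

\begin{corollary}\label{cor:long}
Let $\sigma>0$ and $s=k(1+\sigma^2)/\sigma^2$. As $\gamma\to0$, the limiting new-task loss in \eqref{eq:curve} tends to $(1-\kappa)/(1-\kappa+s\kappa)^2$ if $\kappa<1$, and to $0$ if $\kappa\ge1$.
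\end{corollary}

\subsection{Softmax Transformers and Transient ICL}\label{sec:flow}

A softmax Transformer has no degree bound. We show that training time can impose one. Here a \emph{softmax Transformer} has an affine embedding and $L\ge1$ blocks. Each block applies multi-head softmax attention over the demonstrations and then a two-layer MLP, with biases and residual connections and without normalization. The activation is analytic and not a polynomial, and its derivatives grow at most polynomially. GELU and $\tanh$ are examples.

For any of the three architectures, let $T(Z)\in\R^p$ be the final state of the query token. We scale the prompt by $\eps>0$ and train the readout by gradient flow:
\[
g_t(Z)=v_t^\top T(\eps Z),\qquad \dot v_t=-\nabla_v\Lc_M(g_t),\qquad v_0=0 .
\]
Since $v_0=0$, this is also the flow of the network linearized in all its weights.

\begin{theorem}\label{thm:flow}
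Fix $n,d,M,\sigma$ and $k\ge1$ with $\min(M,d)>2k+2$. Take a softmax Transformer of any depth, or linear attention or H3 with $k_L\ge k$. Suppose its widths and number of heads are large enough in terms of $(n,d,L,k)$. Then, for almost every pool and almost every choice of hidden weights,
\[
g_t\to\hat g_k\qquad\text{as $\eps\to0$ with}\qquad \eps^{-(4k+2)}\ll t\ll\eps^{-(4k+6)} .
\]
The convergence is in mean square, uniformly over tasks on the sphere.
\end{theorem}

The proof is in Appendix~\ref{app:flow}. We call this time window \emph{stage $k$}. Theorems~\ref{thm:threshold} and~\ref{thm:flow} together give the following.

\begin{corollary}\label{cor:transient}
Let $M=\lceil d^a\rceil$ for a non-integer $a>1$, and let $\sigma\ge0$. Take a model to which Theorem~\ref{thm:flow} applies for all $k\le\lceil a\rceil$. Send $\eps\to0$, and then $d\to\infty$ with $d/n\to\gamma$. In stages $1,\dots,\lfloor a\rfloor$, both losses tend to $e_1>\dots>e_{\lfloor a\rfloor}$ respectively. In stage $\lceil a\rceil$, the pretraining loss tends to $0$ and the new-task loss is at least $1-o_P(1)$.
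\end{corollary}

Thus each factor of $d$ in task diversity lets the model learn one more gradient step before it loses ICL.

\section{Numerical Illustration}

Table~\ref{tab} evaluates \eqref{eq:curve} for two layers with $n=d$ and $\sigma=0$, so that $k=4$, $e=1/5$ and $\lambda=15$. These are values of the formula, not simulations. On all of these pools, one layer has limiting new-task loss $1/2$. The second layer lowers the pretraining loss throughout, but it helps on new tasks only once $\kappa$ exceeds about $0.01$.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$\kappa=24M/d^4$ & $\to0$ & $0.001$ & $0.01$ & $0.1$ & $1$ & $\to\infty$\\
\midrule
Weight $\theta$ & 0 & 0.070 & 0.431 & 0.886 & 0.988 & 1\\
Pretraining loss & 0 & 0.014 & 0.086 & 0.177 & 0.198 & 0.2\\
New-task loss & 1 & 0.906 & 0.512 & 0.231 & 0.203 & 0.2\\
\bottomrule
\end{tabular}
\caption{The transition for wide two-layer linear attention and H3.}\label{tab}
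\end{table}

\section{Related Work}

The linear regression model of ICL is due to Garg et al.\ \cite{garg}, and its link to gradient descent was developed in \cite{oswald,ahn,li}. Gatmiry et al.\ \cite{gatmiry} and Bordelon et al.\ \cite{bordelon} study how depth helps when tasks are unlimited. The observation that $L$ linear attention layers compute a polynomial of degree at most $3^L$ is standard, and \cite{gatmiry} uses polynomial degree to prove depth lower bounds.

The closest work to Theorems~\ref{thm:threshold} and~\ref{thm:curve} is that of Lu et al.\ \cite{lu}. They derive learning curves for a reduced one-layer model with $M\asymp d$, which corresponds to $k=1$. They also allow finitely many prompts, which we do not. Later work treats nonlinear targets \cite{letey,gu} and training dynamics \cite{bai}. Wu et al.\ \cite{wu} bound the pretraining sample complexity of one layer when each prompt has a fresh task. To our knowledge, neither the threshold nor the learning curves were known for linear attention or H3 with two or more layers.

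Transience was observed in \cite{singh,panwar} and examined further in \cite{carroll}. Wurgaft et al.\ \cite{wurgaft} fit trained Transformers by a mixture of a memorizing and a generalizing predictor. Nguyen and Reddy \cite{nguyen} and Gibson et al.\ \cite{gibson} explain diversity thresholds through learning speed and capacity. Turnbull and Simon \cite{turnbull} explain transience with fixed-feature models and kernel eigenstructure, so the idea that it needs no feature learning is not new here. Section~\ref{sec:flow} identifies the predictor at each stage, independently of the architecture, and proves at which stage ICL is lost.

Our proofs borrow several ideas. The memorizing predictor is a dense associative memory, whose capacity is known to be polynomial in $d$ \cite{baldi,krotov}. Reading input noise as a penalty goes back to Bishop \cite{bishop}. Symmetrization of polynomial estimators is used in \cite{montanari}, and the orthogonal polynomial calculation behind \eqref{eq:e} follows \cite{pedregosa}. Lemma~\ref{lem:ridge} is a version of known results on kernel regression with $M\asymp d^k$ samples \cite{misiakiewicz,xiao}, which we prove in the form we need. Theorem~\ref{thm:flow} adapts the flat limit of kernels \cite{barthelme}. The main new step is Lemma~\ref{lem:var}, which controls the within-task variance on the pool. Together with Lemma~\ref{lem:spec}, it turns the pretraining of a deep model into a kernel problem over tasks.

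\section{Discussion}

We determined the task diversity threshold of wide linear attention and H3 at every fixed depth, and the exact risk at the threshold. One integer $k$ governs two things: (i) the number of gradient steps the model can perform, and (ii) the exponent in the number $d^k$ of tasks it can store. Depth bounds $k$ for polynomial models, and training time bounds it in the lazy regime.

\medskip\noindent\textbf{Future directions and limitations.}
First, memorization uses large width. A model of limited size can have a lower threshold than the one we find. Second, we assume isotropic Gaussian features, spherical tasks and unlimited prompts per task. The correlated designs of \cite{li} are a natural next case. Third, when $\sigma>0$ and $M=O(d^{k-2}\log d)$, we prove that the pretraining loss vanishes but do not determine the new-task loss. Finally, Theorem~\ref{thm:flow} keeps the hidden weights fixed and sends $\eps\to0$ before $d\to\infty$. Whether the same stages appear under feature learning is open.

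\begin{thebibliography}{99}\small
\bibitem{ahn} K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
\bibitem{atkinson} K. Atkinson, W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere}. Springer, 2012.
\bibitem{bai} R. Bai, H. Huang. Solvable dynamical model of in-context learning. arXiv:2611.00921, 2026.
\bibitem{baldi} P. Baldi, S. Venkatesh. Number of stable points for spin-glasses and neural networks of higher orders. \emph{Phys. Rev. Lett.}, 1987.
\bibitem{barthelme} S. Barthelm\'e, K. Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.}, 2021.
\bibitem{bishop} C. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 1995.
\bibitem{bordelon} B. Bordelon, M. Letey, C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098, 2025.
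\bibitem{brown} T. Brown et al. Language models are few-shot learners. NeurIPS, 2020.
\bibitem{carroll} L. Carroll, J. Hoogland, M. Farrugia-Roberts, D. Murfet. Dynamics of transient structure in in-context linear regression transformers. arXiv:2501.17745, 2025.
\bibitem{fu} D. Fu et al. Hungry hungry hippos: towards language modeling with state space models. ICLR, 2023.
\bibitem{garg} S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
\bibitem{gatmiry} K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
\bibitem{gibson} C. Gibson, W. Cui, G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151, 2026.
\bibitem{gu} H. Gu, Y. Xu, L. Zdeborov\'a. In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712, 2026.
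\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{krotov} D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. NeurIPS, 2016.
\bibitem{letey} M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761, 2026.
\bibitem{li} Y. Li, A. S. Rawat, S. Oymak. Fine-grained analysis of in-context linear estimation: data, architecture, and beyond. arXiv:2407.10005, 2024.
\bibitem{lu} Y. M. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. arXiv:2405.11751, 2024.
\bibitem{misiakiewicz} T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
\bibitem{montanari} A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.
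\bibitem{nguyen} A. Nguyen, G. Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104, 2024.
\bibitem{oswald} J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
\bibitem{panwar} M. Panwar, K. Ahuja, N. Goyal. In-context learning through the Bayesian prism. ICLR, 2024.
\bibitem{pedregosa} F. Pedregosa, D. Scieur. Average-case acceleration through spectral density estimation. ICML, 2020.
\bibitem{raventos} A. Ravent\'os, M. Paul, F. Chen, S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. NeurIPS, 2023.
\bibitem{singh} A. Singh et al. The transient nature of emergent in-context learning in transformers. NeurIPS, 2023.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
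\bibitem{turnbull} J. Turnbull, J. Simon. You don't need feature learning to do in-context learning. arXiv:2611.13431, 2026.
\bibitem{weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\bibitem{wu} J. Wu et al. How many pretraining tasks are needed for in-context learning of linear regression? ICLR, 2024.
\bibitem{wurgaft} D. Wurgaft et al. In-context learning strategies emerge rationally. arXiv:2506.17859, 2025.
\bibitem{xiao} L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. NeurIPS, 2022.
\end{thebibliography}

\appendix

\section{Equivalence among Polynomial Estimators, Attention, and H3}\label{app:eqv}

\begin{proof}[Proof of Proposition~\ref{prop:eqv}]
$\bullet$ \textbf{Uniqueness.} Let $D=2k+2$. It suffices to show that a polynomial $g$ of degree at most $D$ which vanishes almost surely on pretraining prompts is zero, since $\Lc_M$ then has a positive definite Hessian.

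Almost surely, the linear forms $\ell_j(z)=(-\beta_j,1)^\top z$, $j\le D+1$, are linearly independent. Complete them to a coordinate system on $\R^{d+1}$, and use it for each of $z_1,\dots,z_n$. For every $j\le D+1$, the polynomial $g$ vanishes on the subspace $\ell_j(z_1)=\dots=\ell_j(z_n)=0$, which lies in the support of the pretraining distribution. So every monomial that avoids the coordinate $\ell_j$ has coefficient zero. A monomial of degree at most $D$ avoids some $\ell_j$, and hence $g=0$.

\smallskip\noindent$\bullet$ \textbf{Symmetry.} For each task, $x$ is independent of $Z_0$, and $OZ_0$ has the law of $Z_0$ for every orthogonal $n\times n$ matrix $O$. With $O$ Haar distributed and $x'\sim\mathcal N(0,I_d)$, the map
\[
g\mapsto x^\top\E_{O,x'}[x'g(OZ_0,x')]
\]
is therefore an orthogonal projection in $L^2$ under each task $\beta$. It fixes $x^\top\beta$, so it does not increase the loss. The expectation is an $O(n)$-invariant polynomial in $Z_0$ of degree at most $2k+1$. By the first fundamental theorem for the orthogonal group \cite{weyl}, it is a polynomial in the inner products of the columns of $Z_0$, that is, in $G$. Its degree in $G$ is at most $k$. This proves (a).

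\smallskip\noindent$\bullet$ \textbf{Linear attention.} Note that $k_0=0$ and $k_{l+1}=3k_l+1$. If the state after $l$ layers is $ZB(G)$ with $\deg B\le k_l$, then a head outputs $nZBW_qW_k^\top B^\top GBW_v$. By induction, the predictor lies in $\Pc_{k_L}$.

Conversely, suppose each token $i$ holds $z_{i,a}P(G)$ for all coordinates $a$ and all monomials $P$ of degree at most $k_l$. A nonconstant monomial of degree at most $3k_l+1$ factors as $G_{bc}P_1P_2P_3$ with $\deg P_s\le k_l$. A head with query $z_{i,a}P_1$, key $z_{j,b}P_2$ and value $z_{j,c}P_3/n$ writes $z_{i,a}G_{bc}P_1P_2P_3$ into an unused channel. After $L$ layers, the channels of the last token span $\Pc_{k_L}$.

\smallskip\noindent$\bullet$ \textbf{H3.} A layer at most triples the degree, and $3^L=2k_L+1$. Conversely, set $z_i=0$ for $i\le0$, and suppose each token $i$ holds all products
\[
z_{i,a}\prod_{s=1}^r z_{i-\tau_s,b_s}\,z_{i-\tau_s,c_s},\qquad r\le k_l,\quad 0\le\tau_s\le n .
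\]
Take such a product with $1\le r\le3k_l+1$, and let $\tau_1$ be its smallest offset. Split the factors $s\ge2$ into three groups of size at most $k_l$. Let the query be $z_{i,a}$ times the first group. Let the key and value at position $j$ be $z_{j,b_1}$ and $z_{j,c_1}$ times the other two groups, with their offsets reduced by $\tau_1$. With the filter that delays by $\tau_1$, the head outputs the product. At $i=n+1$, the products with $r\le k_L$ span a space containing $\Pc_{k_L}$. This proves (b).
\end{proof}

\section{Analysis of Pretraining with Finitely Many Tasks}

Throughout, Assumption~\ref{as} holds and $d$ is large. Constants $C$ do not depend on $n,d,M$. Let $\Vc$ be the space of real polynomials of degree at most $k$ in $G$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\Var$ refer to $L^2$ of the pair $(\beta,Z_0)$ with a fresh task $\beta\sim\pi$. For functions of $\beta$, the symbols $\langle\cdot,\cdot\rangle_M$ and $\|\cdot\|_M$ refer to the average over the pool. For vector-valued functions we sum over coordinates. Define
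\[
(Af)(\beta)=\E_\beta f,\qquad \Omega(f)=\E_{\beta\sim\pi}\Var_\beta f=\|f\|^2-\|Af\|^2,\qquad \Omega_M(f)=\avg\Var_{\beta_j}f .
\]
We use the same letters for the associated bilinear forms. Identifying $F\in\Vc^d$ with $x^\top F$, we have
\begin{equation}\label{eq:split}
\Lc(F)=\|F-\beta\|^2=\|AF-\beta\|^2+\Omega(F),\qquad \Lc_M(F)=\|AF-\beta\|_M^2+\Omega_M(F).
\end{equation}

\subsection{Supporting Results}

\noindent$\bullet$ \textbf{Spherical harmonics} \cite{atkinson}. Let $\Hc_l$ be the homogeneous harmonic polynomials of degree $l$, and let $N_l=\dim\Hc_l\sim d^l/l!$. These spaces are orthogonal in $L^2(\pi)$ and are inequivalent irreducible representations of $O(d)$. Let $\Pi_l$ and $\Pi_{\ge l}$ be the projections onto degree $l$ and onto degrees at least $l$. Let $\phi_l(\beta)\in\R^{N_l}$ list an orthonormal basis of $\Hc_l$. For unit vectors $w,w'$,
\[
|\phi_l(w)|^2=N_l,\qquad \phi_l(w)^\top\phi_l(w')=N_l\,P_{l,d}(w^\top w'),
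\]
where $P_{l,d}$ has degree $l$ and $P_{l,d}(s)\to s^l$ uniformly on $[-1,1]$.

The spherical Laplacian $\Delta_{\mathbb S}$ acts on $\Hc_l$ as $-l(l+d-2)$. This gives the Poincar\'e inequality $\Var h\le\|\nabla_{\mathbb S}h\|^2/(d-1)$ for the tangential gradient $\nabla_{\mathbb S}$. We also need, for any polynomial $h$ on $\R^d$ and $l\ge1$,
\begin{equation}\label{eq:poinc}
\|\Pi_{\ge l}h\|\le(d-1)^{-1/2}\,\|\Pi_{\ge l-1}\nabla h\| .
\end{equation}
To see this, put $w=(-\Delta_{\mathbb S})^{-1}\Pi_{\ge l}h$. Then $\|\Pi_{\ge l}h\|^2=\langle\nabla_{\mathbb S}w,\nabla h\rangle$ and $\|\nabla_{\mathbb S}w\|^2\le\|\Pi_{\ge l}h\|^2/(d-1)$. For $w_j\in\Hc_j$, the entries of $\nabla_{\mathbb S}w_j=\nabla w_j-jw_j\beta$ lie in $\Hc_{j-1}+\Hc_{j+1}$. So $\nabla_{\mathbb S}w$ involves only degrees at least $l-1$, and Cauchy--Schwarz gives \eqref{eq:poinc}.

\smallskip\noindent$\bullet$ \textbf{Gaussian polynomials} \cite{janson}. For a polynomial $f$ of a standard Gaussian vector, the Hermite expansion gives $\E f^2=\sum_j|\E\nabla^jf|^2/j!$. If $\deg f\le k$, then $\E f^4\le9^k(\E f^2)^2$. For homogeneous $f$, the latter passes to the sphere, by independence of radius and direction and Jensen's inequality. Minkowski's inequality then gives, for every fixed matrix $B$,
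\begin{equation}\label{eq:hyper}
\E|B^\top\phi_k(\beta)|^4\le9^k|B|^4 .
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Matrix concentration.} Let $Y_1,\dots,Y_M$ be i.i.d.\ positive semidefinite $D\times D$ matrices with $\|Y_j\|_\op\le K$ and $\|\E Y_1\|_\op\le1$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp} gives
\begin{equation}\label{eq:bern}
\E\Big\|\avg Y_j-\E Y_1\Big\|_\op\le C(\sqrt\delta+\delta),\qquad \delta=\frac{K\log(2D)}M .
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Invariants.} By the first fundamental theorem \cite{weyl}, every $O(d)$-invariant polynomial in $G$ and a vector $a\in\R^d$ is a linear combination of products of
\begin{equation}\label{eq:inv}
|y|^2/n,\qquad \tr S^j,\qquad u^\top S^ju,\qquad a^\top S^ju,\qquad a^\top S^ja\qquad(j\ge0).
\end{equation}
This representation respects the degrees in $a$ and in $G$.

\subsection{The Variance within Tasks}

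\begin{lemma}\label{lem:var}
The following hold uniformly over $f,f'\in\Vc$.
\begin{enumerate}[label=(\alph*)]
\item $Af\in\Hc_0+\dots+\Hc_k$, and $\Var_\beta f\le Cd^{k-1}\Omega(f)$ for every unit vector $\beta$.
\item $\Var f\le O_P(1+d^{k-1}\log d/M)\,\Omega_M(f)$.
\item If $M\gg d^{k-1}\log d$, then $|(\Omega_M-\Omega)(f,f')|\le O_P\big(\sqrt{d^{k-1}\log d/M}\big)\sqrt{\Omega(f)\Omega(f')}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Hermite expansion.} Multiply the labels by $\rho=(1+\sigma^2)^{-1/2}$, which preserves $\Vc$. Given $\beta$, the rows of $Z_0$ are then i.i.d.\ $\mathcal N(0,\Sigma_\beta)$, where
\[
\Sigma_\beta=I_{d+1}+\rho(\beta\zeta^\top+\zeta\beta^\top)\preceq2I .
\]
Here $\zeta$ is the last coordinate vector and $\beta$ is padded with a zero. Put $p_i(\beta)=\E_\beta\nabla^{2i}f$, with derivatives in $Z_0$, and put $a_i=\|p_i\|$. Note that $p_0=Af$. Since $f$ is even in $Z_0$, its odd derivatives have mean zero. Thus
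\begin{equation}\label{eq:herm}
\Var_\beta f=\sum_{i=1}^k\frac{|\Gamma_\beta\,p_i(\beta)|^2}{(2i)!},
\end{equation}
where $\Gamma_\beta$ applies $I_n\otimes\Sigma_\beta^{1/2}$ to every index of a tensor. In particular, $\|\Gamma_\beta\|_\op\le2^k$.

\smallskip\noindent\textbf{Step 2: dependence on the task.} Use the formula for $\Sigma_\beta$ to define $p_i$ on the whole unit ball. By Wick's formula, $p_i$ is a polynomial of degree at most $k-i$ in $\beta$. Differentiating a Gaussian expectation in its covariance gives
\[
\frac{\partial p_i}{\partial\beta_b}=\rho\sum_{s=1}^n\E_\beta\big[\partial_{x_{s,b}}\partial_{y_s}\nabla^{2i}f\big].
\]
So $\nabla p_i$ is the image of $p_{i+1}$ under a fixed linear map, whose norm is at most $\sqrt n$ by Cauchy--Schwarz. This map commutes with the projections $\Pi_{\ge l}$. Applying \eqref{eq:poinc} $l$ times and using $n\le Cd$, we obtain
\begin{equation}\label{eq:tri}
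\|\Pi_{\ge l}\,p_i\|\le Ca_{i+l},\qquad 1\le l\le k-i .
\end{equation}
In particular,
\begin{equation}\label{eq:vara}
\Var f=\Omega(f)+\|\Pi_{\ge1}p_0\|^2\le C\sum_{i=1}^ka_i^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: $\Gamma_\beta$ is invertible on average.} For $j\le2k$, expand $\Sigma_\beta^{\otimes j}-I$. Up to identity factors and powers of $\rho$, each term is a tensor product of $i\ge1$ factors $\beta\zeta^\top$ or $\zeta\beta^\top$. The expectation of this product has squared Euclidean norm $\E(\beta^\top\beta')^i\le1/d$, where $\beta'$ is an independent task. Hence $\|\E\Sigma_\beta^{\otimes j}-I\|_\op\to0$. By \eqref{eq:bern} and $M\gg\log d$, the same holds for the average over the pool. So, with probability tending to one, every constant tensor $w$ of order at most $2k$ satisfies
\[
|w|\le2\|\Gamma w\|\qquad\text{and}\qquad |w|\le2\|\Gamma w\|_M .
\]

\smallskip\noindent\textbf{Step 4: induction.} Let $\omega_l^2=1+d^l\log d/M$. Since $M\ge\log d$, we have $\omega_l\omega_{l'}\le2\omega_{l+l'}$. Apply \eqref{eq:bern} to $\phi_l\phi_l^\top$. This gives a random $K=O_P(1)$, $K\ge1$, such that $\|h\|_M\le K\omega_l\|h\|$ for all $h\in\Hc_l$ and $l\le k$. For $i\ge1$, Step 3 gives
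\[
|\Pi_0p_i|\le2\|\Gamma\Pi_0p_i\|_M\le2\|\Gamma p_i\|_M+C\sum_{l=1}^{k-i}\|\Pi_lp_i\|_M .
\]
Combining this with $a_i\le|\Pi_0p_i|+\|\Pi_{\ge1}p_i\|$, \eqref{eq:herm} and \eqref{eq:tri}, we get
\[
a_i\le C\,\Omega_M(f)^{1/2}+CK\sum_{l=1}^{k-i}\omega_l\,a_{i+l}.
\]
Downward induction from $i=k$ yields $a_i\le CK^{k-i}\omega_{k-i}\,\Omega_M(f)^{1/2}$. With \eqref{eq:vara}, this proves (b).

The same induction with $\pi$ in place of the pool, and with $K=\omega_l=1$, gives $a_i^2\le C\,\Omega(f)$ for $i\ge1$. For these $i$, the polynomial $p_i$ has degree at most $k-1$. Expanding it in harmonics and applying Cauchy--Schwarz gives $|p_i(\beta)|^2\le(N_0+\dots+N_{k-1})a_i^2$. With \eqref{eq:herm}, this proves (a).

Finally, consider $\Vc$ modulo the null space of $\Omega$, with inner product $\Omega$. Its dimension is at most $(d+2)^{2k}$. On this space the forms $\Var_{\beta_j}$ are i.i.d., have mean $I$, and have norm at most $Cd^{k-1}$ by (a). So \eqref{eq:bern} gives (c).
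\end{proof}

\subsection{The Spectrum of the Penalty}

The adjoint of $A:\Vc\to L^2(\pi)$ sends $h$ to the orthogonal projection $A^*h$ of $h(\beta)$ onto $\Vc$. The operator $AA^*$ is self-adjoint and commutes with $O(d)$. By Schur's lemma, it acts on $\Hc_l$ as a scalar $c_l$. Consequently, for $h\in\Hc_l$ and $f\in\Vc$,
\begin{equation}\label{eq:adj}
\Omega(A^*h,f)=(1-c_l)\langle h,Af\rangle,\qquad \|A^*h-h\|^2=(1-c_l)\|h\|^2 .
\end{equation}
In particular, $g_k^\infty=x^\top F^\infty$ with $F^\infty=A^*\beta$, and $\Lc(F^\infty)=1-c_1$.

\begin{lemma}\label{lem:spec}
We have $c_1\to q_k$ and $c_k\to q_1^k$.
\end{lemma}

\begin{proof}
\textbf{Degree one.} The polynomial $a^\top F^\infty(G)$ is invariant and linear in $a$. By \eqref{eq:inv}, the vector $F^\infty(G)$ lies in $\Kc=\operatorname{span}(u,Su,\dots,S^{k-1}u)$. Thus $1-c_1\ge\E\operatorname{dist}(\beta,\Kc)^2$.

Let $\mu$ be the Marchenko--Pastur law with ratio $\gamma$. Then $\nu(ds)=s\,\mu(ds)$ is the semicircle law with mean $1+\gamma$ and variance $\gamma$. We have $u=S\beta+X^\top\xi/n$, where $X,\beta,\xi$ are independent. Concentration of quadratic forms in $\beta$ and $\xi$, and convergence of the spectral moments of $S$, give for each fixed polynomial $P$ the $L^2$ limits
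\[
\beta^\top P(S)u\to\int P\,d\nu,\qquad u^\top P(S)u\to\int(s+\gamma\sigma^2)P(s)\,\nu(ds).
\]
The orthonormal polynomials of $\nu$ satisfy $U_{-1}=0$, $U_0=1$ and $sU_j=\sqrt\gamma\,U_{j+1}+(1+\gamma)U_j+\sqrt\gamma\,U_{j-1}$. Consider the vectors $U_j(S)u$, $0\le j<k$, which span $\Kc$. Their inner products with $\beta$ tend to $(1,0,\dots,0)$. Their Gram matrix tends to the positive definite tridiagonal matrix $J_k$ with diagonal entries $1+\gamma+\gamma\sigma^2$ and off-diagonal entries $\sqrt\gamma$.

By Schur complements, $(J_k^{-1})_{11}$ obeys the recursion $q_k=1/(1+\gamma+\gamma\sigma^2-\gamma q_{k-1})$ of \eqref{eq:e}. So $\operatorname{dist}(\beta,\Kc)^2\to1-q_k$. Conversely, combining these vectors with the first column of $J_k^{-1}$ as coefficients gives an element of $\Vc^d$ whose loss tends to $1-q_k$. Hence $c_1\to q_k$. With $\hat u=u/|u|$, we also have $|u|^2\to1/q_1$ and $\hat u^\top\beta\to\sqrt{q_1}$.

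\smallskip\noindent\textbf{Degree $k$: lower bound on $c_k$.} Put $\bar\phi=\phi_k/\sqrt{N_k}$ and $Y=A^*\bar\phi$, so that $1-c_k=\E|Y-\bar\phi(\beta)|^2$. We have $\bar\phi(\hat u)^\top\bar\phi(\beta)=P_{k,d}(\hat u^\top\beta)\to q_1^{k/2}$. The estimator $q_1^k\bar\phi(u)=q_1^k|u|^k\bar\phi(\hat u)$ has entries in $\Vc$. Since $|u|$ has bounded moments, its squared error tends to $1-q_1^k$ in mean. Thus $\liminf c_k\ge q_1^k$.

\smallskip\noindent\textbf{Degree $k$: upper bound on $c_k$.} The polynomial $Y(G)^\top\phi_k(a)$ is invariant, is homogeneous of degree $k$ in $a$, and has degree at most $k$ in $G$. Expand it by \eqref{eq:inv}. Each factor $a^\top S^ju$ has degree $j+1$ in $G$. So the only possible product without a factor $a^\top S^ja$ is $(a^\top u)^k$. Also, $\phi_k(\hat u)^\top\phi_k(a)$ is a polynomial in $a^\top\hat u$ and $|a|^2$, in which $(a^\top\hat u)^k$ has a nonzero coefficient. For each $G$ we can therefore write
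\[
Y=\alpha\,\bar\phi(\hat u)+Y',\qquad\alpha\in\R,
\]
where the harmonic polynomial $h(a)=Y'^\top\phi_k(a)$ has the following form. It is a combination of products of linear forms $a^\top w$, $w\in\Kc$, and quadratic forms $a^\top S^ja$, $0\le j\le k$. Every product has at least one quadratic factor.

We claim that, with probability tending to one,
\begin{equation}\label{eq:flat}
|Y'^\top\bar\phi(w)|\le\delta|Y'|\quad\text{for all unit vectors $w$},\qquad\text{where }\delta=Cd^{-1/2}.
\end{equation}
With probability tending to one, $\|S\|_\op\le C$. Since $\mu$ has infinite support, the matrix $(\tr S^{i+j}/d)_{0\le i,j\le k}$ is also bounded below by $I/C$. Then $\operatorname{span}(I,S,\dots,S^k)$ has an orthonormal basis $B_0,\dots,B_k$ with $\|B_j\|_\op\le Cd^{-1/2}$. Let $(w_i)$ be an orthonormal basis of $\Kc$, and write $h$ as a combination of monomials in $a^\top w_i$ and $a^\top B_ja$. The number of monomials is bounded in terms of $k$.

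For forms of degree $k$, use the inner product $[P,P']=\nabla^kP\cdot\nabla^kP'/k!$. For two monomials, it is a sum over the $k!$ ways to match the indices of their coefficient tensors. Each summand is a product of traces $\tr(B_{j_1}\cdots B_{j_{2r}})$ and of terms $w_i^\top B_{j_1}\cdots B_{j_r}w_{i'}$. Such a factor is $O(d^{-1/2})$, except for $\tr(B_jB_{j'})=\mathbf 1_{j=j'}$ and $w_i^\top w_{i'}=\mathbf 1_{i=i'}$. The Gram matrix of the monomials is therefore within $O(d^{-1/2})$ of a diagonal matrix with entries at least $1$.

It follows that the coefficients of $h$ are at most $C[h,h]^{1/2}$ in absolute value. Each of its monomials is $O(d^{-1/2})$ on the unit sphere, so $|h(w)|\le Cd^{-1/2}[h,h]^{1/2}$. Since $h$ is harmonic, its derivatives of order below $k$ have Gaussian mean zero. Thus $[h,h]$ is its Gaussian second moment:
\[
[h,h]=d(d+2)\cdots(d+2k-2)\,|Y'|^2\le CN_k|Y'|^2 .
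\]
As $h(w)=\sqrt{N_k}\,Y'^\top\bar\phi(w)$, this proves \eqref{eq:flat}.

Now put $E=\alpha\bar\phi(\hat u)-\bar\phi(\beta)$. Then $|\alpha|\le|E|+1$, and \eqref{eq:flat} gives $2|Y'^\top E|\le|Y'|^2+\delta^2(|E|+2)^2$. Hence
\[
|Y-\bar\phi(\beta)|^2\ge(1-2\delta^2)|E|^2-8\delta^2,\qquad |E|^2\ge1-\big(\bar\phi(\hat u)^\top\bar\phi(\beta)\big)^2\to1-q_1^k .
\]
The left side is always nonnegative, so taking expectations gives $\limsup c_k\le q_1^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

We first show that an almost stationary point is close to $\hat F$. For $F,F'\in\Vc^d$, define
\[
D(F;F')=\langle AF-\beta,AF'\rangle_M+\Omega_M(F,F'),\qquad D(F)=\sup_{\|F'\|\le1}|D(F;F')| .
\]
By \eqref{eq:split}, $2D(F;F')$ is the derivative of $\Lc_M$ at $F$ in the direction $F'$.

\begin{lemma}\label{lem:stab}
If $d^k=O(M)$, then uniformly over $F\in\Vc^d$,
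\[
\|F-\hat F\|\le O_P(1)\,D(F),\qquad 0\le\Lc_M(F)-\Lc_M(\hat F)\le O_P(1)\,D(F)^2 .
\]
\end{lemma}

\begin{proof}
Let $f\in\Vc$. Lemma~\ref{lem:var}(b) gives $\Var f\le O_P(1)\Omega_M(f)$. For $1\le l\le k$, we have $\E|\avg\phi_l(\beta_j)|^2=N_l/M=O(1)$. Expanding $Af$ in harmonics gives $|\avg Af(\beta_j)-\E f|\le O_P(1)\sqrt{\Var f}$. Therefore
\[
\|f\|^2\le O_P(1)\big(\|Af\|_M^2+\Omega_M(f)\big).
\]
Apply this to the coordinates of $F'=F-\hat F$. Since $D(\hat F;\cdot)=0$,
\[
\Lc_M(F)-\Lc_M(\hat F)=\|AF'\|_M^2+\Omega_M(F')=D(F;F')\le D(F)\|F'\| .
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
By $AF^\infty=c_1\beta$ and \eqref{eq:adj},
\[
D(F^\infty;F')=(1-c_1)\big(\langle\beta,AF'\rangle-\langle\beta,AF'\rangle_M\big)+(\Omega_M-\Omega)(F^\infty,F').
\]
For $l\le k$, we have $\E|\avg\phi_l(\beta_j)\beta_j^\top-\E[\phi_l\beta^\top]|^2\le N_l/M$. Expanding $AF'$ in harmonics and using Lemma~\ref{lem:var}(c), we get $D(F^\infty)^2=O_P(d^k/M)$.

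By orthogonality, $\Lc(\hat F)-\Lc(F^\infty)=\|\hat F-F^\infty\|^2$. By symmetry, $F^\infty$ has the same loss $1-c_1$ on every task, so $\Lc_M(F^\infty)=\Lc(F^\infty)$. Lemmas~\ref{lem:spec} and~\ref{lem:stab} now give the three displayed claims.

If $M\gg d^k\log d$, apply \eqref{eq:bern} to the outer product of $(\phi_0,\dots,\phi_k)$. This gives $\|h\|_M^2=(1+o_P(1))\|h\|^2$ uniformly over $h\in\Hc_0+\dots+\Hc_k$. The uniform statement follows from this, Lemma~\ref{lem:var}(c) and \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
For a unit vector $w$, define the score
\[
s_w=1+\frac{\sigma^2}2-\frac{|y-Xw|^2}{2n},
\]
which is affine in $G$. Under the task $\beta$, it has the law of
\[
\beta^\top w+\Big(1-\beta^\top w+\frac{\sigma^2}2\Big)\Big(1-\frac{\chi_n^2}n\Big).
\]
Hence $\E_\beta(s_\beta^k-1)^2\le C\sigma^4/d$. If instead $w\sim\pi$ is independent of the prompt, then $\E s_w^{2k}\le Cd^{-k}$. Consider
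\[
F=\sum_{j=1}^M\beta_js_{\beta_j}^k-(M-1)\bar F\in\Vc^d,\qquad \bar F(G)=\E_{w\sim\pi}[w\,s_w^k].
\]
On a prompt from task $\beta_1$,
\[
F-\beta_1=\beta_1(s_{\beta_1}^k-1)+\sum_{j\ge2}\big(\beta_js_{\beta_j}^k-\bar F\big).
\]
Given $\beta_1$ and the prompt, the terms with $j\ge2$ are independent and centered. By exchangeability, $\E\Lc_M(F)\le C(\sigma^4/d+M/d^k)$. So $\Lc_M(\hat F)=O_P(\sigma^4/d+M/d^k)$, which tends to zero.

Since $\Omega_M(\hat F)\le\Lc_M(\hat F)$, Lemma~\ref{lem:var}(b) gives
\[
\Var\hat F=O_P\Big(\frac M{d^k}+\frac{\log d}d+\sigma^4\,\frac{d^{k-2}\log d}M\Big).
\]
This tends to zero under either additional hypothesis. Finally, $\Var\beta=1$, so $\Lc(\hat F)\ge\Var(\hat F-\beta)\ge\big(1-(\Var\hat F)^{1/2}\big)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve} and Corollary~\ref{cor:long}}\label{app:curve}

Here $k\ge2$ and $M/N\to\kappa$, where $N=N_k$. Write $\varphi=\phi_k$ and $\varphi_j=\varphi(\beta_j)$. Stack the lower harmonics as $\psi=(\phi_0,\dots,\phi_{k-1})\in\R^{N'}$, with $N'=O(d^{k-1})$, and write $\psi_j=\psi(\beta_j)$. Since $k\ge2$, we have $\beta=E_0^\top\psi(\beta)$ for $E_0=\E[\psi\beta^\top]$, and $|E_0|=1$.

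\begin{lemma}\label{lem:ridge}
Fix any $\lambda>0$, and let $m$ be the positive root of the quadratic in \eqref{eq:m}. Let $W\in\R^{N\times d}$ minimize $\avg|\beta_j-W^\top\varphi_j|^2+\lambda|W|^2$, and put $r_j=\beta_j-W^\top\varphi_j$. Then
\[
\Big|\avg\psi_jr_j^\top-mE_0\Big|\to0,\qquad \avg|r_j|^2+\lambda|W|^2\to m,\qquad |W|^2\to\frac{m(1-m)}{\lambda+m^2}.
\]
\end{lemma}

\begin{proof}
Let $R=(\lambda MI+\sum_j\varphi_j\varphi_j^\top)^{-1}$, so that $W=R\sum_j\varphi_j\beta_j^\top$. Subscripts on $R$ and $W$ denote tasks omitted from these sums. Comparison with the zero matrix shows that $|W|^2$, $|W_j|^2$ and $|W_{ij}|^2$ are at most $1/\lambda$. Put $\eta_j=W_j^\top\varphi_j$. By \eqref{eq:hyper}, $\E|\eta_j|^4\le C$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
W-W_j=R\varphi_j(\beta_j-\eta_j)^\top,\qquad r_j=m_j(\beta_j-\eta_j),
\end{equation}
where $m_j=1-\varphi_j^\top R\varphi_j=(1+\varphi_j^\top R_j\varphi_j)^{-1}$.

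\smallskip\noindent\textbf{Step 1: $m_j\to m$.} The Gram matrix of the tangential derivatives of $\varphi$ at $\beta$ is invariant under the stabilizer of $\beta$. So it is a multiple of the identity. Its trace does not depend on $\beta$, and hence equals $k(k+d-2)N$. The Jacobian of $\varphi$ on the sphere therefore has squared operator norm at most $CN$. For a fixed symmetric matrix $B$, the Poincar\'e inequality yields
\[
\E(\varphi^\top B\varphi-\tr B)^2\le CN^2\|B\|_\op^2/d .
\]
Both $\|R_j\|_\op$ and $|\tr R_j-\tr R|$ are at most $1/(\lambda M)$. So $\E(m_j-\bar m)^2\to0$, where $\bar m=(1+\tr R)^{-1}$. Moreover,
\[
\avg(1-m_j)=\frac NM-\lambda\tr R .
\]
This gives $1-\bar m=\kappa^{-1}-\lambda(1/\bar m-1)+o_P(1)$. Multiplying by $\bar m\in(0,1]$ gives the quadratic in \eqref{eq:m}, up to $o_P(1)$. Its only nonnegative root is $m\in(0,1)$. Hence $m_j\to m$, and by boundedness $\E(m_j-m)^4\to0$.

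\smallskip\noindent\textbf{Step 2: the lower harmonics.} By \eqref{eq:bern}, $\|\avg\psi_j\psi_j^\top-I\|_\op\to0$. It follows that $|\avg\psi_j\beta_j^\top-E_0|\to0$. By Step 1 and \eqref{eq:loo}, $\avg|r_j-m(\beta_j-\eta_j)|^2\to0$. So the first claim reduces to $|\avg\psi_j\eta_j^\top|\to0$. By exchangeability,
\[
\E\Big|\avg\psi_j\eta_j^\top\Big|^2\le\frac{CN'}M+\big|\E[(\psi_1^\top\psi_2)(\eta_1^\top\eta_2)]\big| .
\]
Put $\eta_i'=W_{12}^\top\varphi_i$ for $i=1,2$. The matrix $W_1-W_{12}$ is independent of $\beta_1$. By \eqref{eq:loo} applied without task $1$, its norm is at most $\sqrt N(1+|\eta_2'|)/(\lambda M)$. Thus \eqref{eq:hyper} gives $\E|\eta_1-\eta_1'|^4\le C/M^2$, and likewise for $\eta_2$.

Since $\E(\psi_1^\top\psi_2)^2=N'$, H\"older's inequality shows that replacing $\eta_1,\eta_2$ by $\eta_1',\eta_2'$ changes the last expectation by at most $C\sqrt{N'/M}$. After this replacement the expectation is zero: integrate over $\beta_1$ and use $\E[\psi\varphi^\top]=0$. As $N'/M\to0$, the first claim follows.

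\smallskip\noindent\textbf{Step 3: the value and the norm.} The normal equation is $\avg\varphi_jr_j^\top=\lambda W$. It shows that the minimum value equals
\[
\avg\beta_j^\top r_j=\tr\Big(E_0^\top\avg\psi_jr_j^\top\Big)\to m .
\]
This value is concave in $\lambda$ with derivative $|W|^2$, and it converges for every $\lambda>0$. Bounding the derivative by difference quotients gives $|W|^2\to dm/d\lambda$. Implicit differentiation of the quadratic gives the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Take $\lambda$ from \eqref{eq:m}. By Lemma~\ref{lem:spec}, $1/c_1-1\to e/q$ and $1/c_k-1\to\lambda$. Put $b=q\theta$, and note that $(1-b)m=e\theta=be/q$. With $W$ from Lemma~\ref{lem:ridge}, define
\[
F=\frac b{c_1}A^*\beta+\frac{1-b}{c_k}A^*(W^\top\varphi).
\]
Then $\|F\|\le C$ and $AF=b\beta+(1-b)W^\top\varphi$. In particular, $\beta_j-AF(\beta_j)=(1-b)r_j$.

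Let $\|F'\|\le1$, and expand $AF'$ in the basis $(\psi,\varphi)$. Lemma~\ref{lem:ridge} and the normal equation give, uniformly in $F'$,
\[
\langle\beta-AF,AF'\rangle_M=(1-b)m\,\langle\beta,AF'\rangle+(1-b)\lambda\,\langle W^\top\varphi,AF'\rangle+o_P(1).
\]
Lemma~\ref{lem:var}(c) and \eqref{eq:adj} give
\[
\Omega_M(F,F')=\frac{be}q\,\langle\beta,AF'\rangle+(1-b)\lambda\,\langle W^\top\varphi,AF'\rangle+o_P(1).
\]
The two right sides agree, so $D(F)\to0$. By Lemma~\ref{lem:stab}, $\|F-\hat F\|\to0$, and both losses of $\hat F$ have the same limits as those of $F$. The second term of $F$ is orthogonal to $\beta$ and to $A^*\beta$, because $AA^*$ preserves $\Hc_1$. This proves the decomposition of $\hat g_k$.

By \eqref{eq:adj} and Lemma~\ref{lem:var}(c), both $\Omega(F)$ and $\Omega_M(F)$ equal $eq\theta^2+(1-b)^2\lambda|W|^2+o_P(1)$. Substituting into \eqref{eq:split} gives
\begin{align*}
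\Lc_M(F)&=eq\theta^2+(1-b)^2\Big(\avg|r_j|^2+\lambda|W|^2\Big)+o_P(1),\\
\Lc(F)&=eq\theta^2+(1-b)^2\big(1+(1+\lambda)|W|^2\big)+o_P(1).
\end{align*}
Now $eq\theta^2+(1-b)^2m=e\theta$ and $eq\theta^2+(1-b)^2=e+q(1-\theta)^2$. So Lemma~\ref{lem:ridge} yields \eqref{eq:curve}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
As $\gamma\to0$, we have $e\sim\gamma\sigma^2$ because $k\ge2$, and $\lambda/e\to s$. If $\kappa<1$, then \eqref{eq:m} gives $m/\lambda\to\kappa/(1-\kappa)$. Hence $1-\theta\to(1-\kappa)/(1-\kappa+s\kappa)$, and the new-task loss is $(1-\theta)^2/(1-\kappa)+o(1)$. If $\kappa\ge1$, then $m^2\ge\lambda(1-m)$, so $1/m=O(\gamma^{-1/2})$. Since $1-\theta\le1-q\theta\le e/(qm)$, the loss is $O(e+e^2/m^3)\to0$.
\end{proof}

\section{Analysis of Gradient Flow}\label{app:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Constants here may depend on everything except $\eps$, $t$ and the task on which we evaluate. The \emph{jet} of a function of $(Z_0,x)$ is its Taylor polynomial of degree $2k+2$ at zero. Let $\Jc$ be the span of the jets of all coordinates of $T$, over all sizes and weights of the given architecture and depth. This space is finite-dimensional.

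\smallskip\noindent\textbf{Step 1: $\Pc_k\subseteq\Jc$.} For linear attention and H3, this is the construction in Appendix~\ref{app:eqv}. For a softmax Transformer, set all blocks after the first to zero. A head with a constant query computes
\[
o(s)=\frac{\sum_{i\le n}\exp(sz_{i,b})\,z_{i,c}}{\sum_{i\le n}\exp(sz_{i,b})}.
\]
Here $o(0)$ is the sample mean of coordinate $c$, and $o'(0)$ is the sample covariance of coordinates $b$ and $c$. With $r$ such heads, an MLP unit with activation $\varsigma$ computes
\[
\varsigma\Big(\alpha+\tau_0x_a+\sum_{j=1}^r\tau_jo_j(s_j)\Big),
\]
where $x_a$ is a coordinate of the query. Choose $\alpha$ with $\varsigma^{(r+1)}(\alpha)\ne0$.

Jets depend analytically on the weights and $\Jc$ is closed. So their derivatives in the weights also lie in $\Jc$. Differentiate once in each $\tau_j$ and once in any subset of the $s_j$, at zero. This produces $x_a$ times any product of sample means and covariances. Each entry of $G$ is a covariance plus a product of two means, so $\Pc_k\subseteq\Jc$.

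\smallskip\noindent\textbf{Step 2: generic weights.} Finitely many networks suffice to span $\Jc$. Any large enough network can run them side by side, with block-diagonal weights. For such a network, some minor certifying that the jets of $T$ span $\Jc$ is a nonzero analytic function of the weights. So these jets span $\Jc$ for almost all weights. Fix such weights.

\smallskip\noindent\textbf{Step 3: the flow.} The derivatives of $T$ grow at most polynomially. By Taylor's theorem, $v^\top T(\eps Z)$ differs from its jet by at most $C|v|\eps^{2k+3}$ in $L^2$, uniformly over tasks and $\eps\le1$.

The polynomial $\hat g_k(Z/\eps)$ lies in $\Pc_k$ and has coefficients $O(\eps^{-(2k+1)})$. By Steps 1 and 2, it is the jet of $v_*^\top T$ for some $v_*$ with $|v_*|\le C\eps^{-(2k+1)}$. Hence $v_*^\top T(\eps Z)=\hat g_k(Z)+O(\eps^2)$ in $L^2$.

Write $\ell(v)$ for the pretraining loss of the readout $v$. It is convex and nonnegative, and $\ell(0)=1$. Gradient flow from zero therefore satisfies
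\[
\ell(v_t)\le\ell(v_*)+\frac{|v_*|^2}{2t},\qquad |v_t|^2\le t\int_0^t|\dot v_s|^2ds=t\big(\ell(0)-\ell(v_t)\big)\le t .
\]
Since $t\gg\eps^{-(4k+2)}$, the first bound gives $\Lc_M(g_t)\le\Lc_M(\hat g_k)+o(1)$. Since $t\ll\eps^{-(4k+6)}$, the second shows that $g_t$ is within $o(1)$ of its jet. This jet is thus a polynomial of degree at most $2k+2$ with pretraining loss at most $\Lc_M(\hat g_k)+o(1)$. By Proposition~\ref{prop:eqv}(a), $\Lc_M$ is a strictly convex quadratic on this finite-dimensional space, with minimizer $\hat g_k$. So the jet converges to $\hat g_k$, and so does $g_t$.
\end{proof}

\end{document}
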